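# Predictors Equivariant under Rescaling and Relabeling in Multivariate Mixed Linear Models: Admissibility and the Critical Dimension Four

Claude

*Autonomous unpublished manuscript*

Prediction of area means is studied in the normal one-way mixed linear model with $p$ responses, two unknown covariance matrices, at least $p$ error degrees of freedom and invariant quadratic loss. All predictors compared are translation equivariant in the regression coefficients. The usual multivariate predictors also commute with rescaling (sign changes included) and relabeling of the responses. Suppose that $p\ge4$ and that at least $q+2$ areas have the same sample size, where $q$ is the rank of the covariates. It is shown that every predictor with this symmetry and bounded risk, in particular every minimax one, is inadmissible. If the replications are all equal, an admissible predictor with this symmetry must predict each response from that response alone. The number four is sharp. For equal replications and at least $3p$ error degrees of freedom, a predictor with the same symmetry and bounded risk is given in closed form. It is admissible for $p\le3$, and minimax when the degrees of freedom are large. The proofs use the Lie algebra generated by certain vector fields attached to a predictor.

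*Key words and phrases:* Multivariate mixed linear model, small area estimation, admissibility, equivariance, minimaxity, generalized Bayes predictor, nuisance parameter, Stein effect, Lie bracket.

*AMS subject classifications:* Primary 62C15, 62J07; Secondary 62C20, 62H12.

## 1 Introduction

A multivariate mixed linear model allows the predictor of a small area mean to borrow strength in two ways: from other areas, and from other responses (Fuller and Harter (1987)). The best linear unbiased predictor (BLUP) depends on two unknown covariance matrices, and there are many ways to handle them. They include likelihood methods (Anderson, Anderson and Olkin (1986)), moment methods with second-order risk approximations (Ito and Kubokawa (2018)), and priors that separate correlations from scales (Barnard, McCulloch and Meng (2000)).

Exact comparisons were obtained by Kubokawa and Srivastava (1999), who extended the approach of Efron and Morris (1976). For equal replications, they reduced prediction to estimation of a ratio of covariance matrices. They then found successive improvements in classes of estimators equivariant under the triangular, orthogonal and full linear groups. Their work raises the question of where such improvements end, and of how much symmetry a predictor can keep if it is to be admissible.

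With one unknown scale there is no conflict between symmetry and admissibility. Maruyama and Strawderman (2021, 2023) obtained estimators of a normal mean that are scale equivariant, minimax and admissible. With an unknown covariance matrix, generalized Bayes minimax estimators were given by Lin and Tsai (1973) and Tsukuma (2009), but those papers do not establish admissibility.

In this paper we ask for only a modest symmetry: the answer should not depend on the units of the responses or on the order in which they are listed. This is much weaker than equivariance under all linear transformations. It permits shrinkage of correlations toward zero, factor structures, and any proper prior on correlations and variance ratios that treats the responses symmetrically. We show that, for four or more responses and under a mild condition on the design, even this symmetry excludes every admissible predictor with bounded risk. For equal replications it excludes all borrowing between responses. For three or fewer responses, admissible predictors with this symmetry and bounded risk do exist, at least for equal replications and $3p$ or more error degrees of freedom.

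The cause is a Stein effect in the logarithms of the unknown scales, which are nuisance parameters. The closest earlier work is that of Berger (1976) and Brown (1979) on estimating a coordinate of a location vector, where three nuisance coordinates can make the best invariant estimator inadmissible. Behind it is the connection between admissibility and recurrence due to Brown (1971). In the location problem the group is transitive and there is one best invariant rule. Here the equivariant Bayes rules form an infinite-dimensional family, and the main task is to find all members that escape the effect. We do this by attaching vector fields to a predictor and studying their Lie brackets.

Section 2 gives a canonical form and states the main results. Section 3 shows that an admissible equivariant predictor is generalized Bayes. Section 4 constructs a James-Stein type improvement under a condition on Lie brackets, and Section 5 determines what happens when the condition fails. Section 6 treats the closed-form predictor. Extensions and limitations are discussed in Section 7.

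## 2 The Model and the Main Results

### 2.1 Canonical form

Consider the model

$$y_{ij}=\beta b_i+\alpha_i+\epsilon_{ij},\qquad i=1,\dots,k,\quad j=1,\dots,r_i, \tag{2.1}$$

where $\alpha_i\sim\mathcal N_p(0,\Sigma_A)$ and $\epsilon_{ij}\sim\mathcal N_p(0,\Sigma)$ are all independent. The coefficient matrix $\beta$ and the positive definite matrices $\omega=(\Sigma,\Sigma_A)$ are unknown, and $B=(b_1,\dots,b_k)$ has rank $q$. We predict the matrix $\Theta$ with columns $\beta b_i+\alpha_i$ under the loss $\operatorname{tr}(\widehat\Theta-\Theta)'\Sigma^{-1}(\widehat\Theta-\Theta)$.

Let $\overline Y$ be the $p\times k$ matrix of area means. Let $S\sim\mathcal W_p(\Sigma,n)$, $n=\sum r_i-k$, be the within-area matrix of sums of squares and products. Throughout we assume $n\ge p$ and $m=k-q\ge1$.

Put $N=\operatorname{diag}(r_1,\dots,r_k)$, and choose a $k\times m$ matrix $P$ with

$$P'P=I,\qquad BN^{1/2}P=0,\qquad P'NP=\operatorname{diag}(\lambda_1,\dots,\lambda_m).$$

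The columns $X_j$ of $X=\overline YN^{1/2}P$ are independent of each other and of $S$, with $X_j\sim\mathcal N_p(0,\Sigma+\lambda_j\Sigma_A)$. Write

$$\Omega=\Sigma^{-1},\qquad K_j=(\Sigma+\lambda_j\Sigma_A)^{-1},\qquad \mathcal KX=(K_1X_1,\dots,K_mX_m).$$

We consider the predictors based on $(\overline Y,S)$ that move by $\beta_0B$ when $\overline Y$ does. **Admissibility always refers to this class.** Thus none of our improvements comes from shrinking the regression coefficients.

Such a predictor has the form $\overline Y-U(X,S)$. Since $E[\overline Y-\Theta\mid X,S]=\Sigma(\mathcal KX)P'N^{-1/2}$, projecting the rows of $U$ on the row space of $P'N^{-1/2}$ can only lower the risk. It therefore suffices to treat

$$\widehat\Theta=\overline Y-D(X,S)P'N^{-1/2},$$

where the rule $D$ is any measurable $p\times m$ matrix function. The risk equals that of the BLUP plus

$$R(D,\omega)=E_\omega\operatorname{tr}\Omega(D-\Sigma\mathcal KX)Q(D-\Sigma\mathcal KX)',\qquad Q=P'N^{-1}P>0. \tag{2.2}$$

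The rule $D=0$ gives $\overline Y$, whose risk is constant. The risk of the BLUP is smaller, and tends to this constant as $\Sigma_A$ grows. Hence a rule is minimax exactly when it is at least as good as $D=0$, and its risk is bounded exactly when (2.2) is bounded.

For equal replications $r_i=r$ we have $\lambda_j=r$ and $Q=r^{-1}I$. Put $W=XX'$. For $D=\widehat\Delta(S,W)X$, (2.2) is then $r^{-1}$ times the risk used by Kubokawa and Srivastava (1999) for estimating $\Delta=\Sigma(\Sigma+r\Sigma_A)^{-1}$.

### 2.2 Main results

Let $\mathcal G$ be the group of products of a nonsingular diagonal matrix and a permutation matrix. It acts on a sample point $x=(X,S)$ by $gx=(gX,gSg')$. We call $D$ *equivariant* if

$$D(gx)=gD(x)\qquad\text{for all }g\in\mathcal G.$$

We call $D$ *univariate* if, for each $i$, its $i$-th row depends only on the $i$-th row of $X$ and on $S_{ii}$.

Our condition on the design is that two of the $\lambda_j$ coincide, say

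$$\lambda_1=\lambda_2. \tag{2.3}$$

This holds whenever $q+2$ areas have the same sample size. Indeed, the vectors supported on those areas and annihilated by $BN^{1/2}$ form a subspace of the range of $P$, of dimension at least two, on which $N$ is scalar. For equal replications, (2.3) just means $m\ge2$.

**Theorem 1.** *Let $p\ge4$ and assume (2.3). Let $D$ be equivariant and admissible. Then, up to a null set, either $D$ is univariate or its first column is $\psi X_1$ for a constant $\psi>0$. Moreover:*

(1) *The risk of $D$ is unbounded. In particular, $D$ is not minimax.*

(2) *If the replications are equal, $D$ is univariate.*

No smoothness is assumed of $D$. To see that the dimension cannot be lowered, let $S_d=\operatorname{diag}(S_{11},\dots,S_{pp})$ and define

$$D^*=C(W+S+C)^{-1}X,\qquad C=(m+p)\left\{(n-2p)S^{-1}+pS_d^{-1}\right\}^{-1}. \tag{2.4}$$

**Theorem 2.** *Suppose that the replications are equal, $m\ge2$ and $n\ge3p$. Then $D^*$ is equivariant and has bounded risk, and it is admissible if and only if $p\le3$. It dominates the area means if*

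$$(m+p)\{n+(3p-1)(p+1)\}<2(m-p-1)(n-2p). \tag{2.5}$$

For $p\le3$, condition (2.5) holds when $m\ge30$ and $n\ge75$. The two theorems therefore give the following.

**Corollary 1.** *Suppose that the replications are equal, $m\ge30$ and $n\ge\max(75,p)$. An equivariant predictor that is both admissible and minimax exists if and only if $p\le3$.*

### 2.3 Notation

Write $\langle v,w\rangle=\operatorname{tr}v'w$ and $|v|_\Omega^2=\operatorname{tr}v'\Omega v$. Inequalities between symmetric matrices refer to the nonnegative definite order. With respect to $d\nu=|S|^{(n-p-1)/2}dX\,dS$, the density of $x$ is

$$f_\omega(x)\propto|\Omega|^{n/2}\prod_j|K_j|^{1/2}\exp\left\{-\tfrac12\operatorname{tr}\Omega S-\tfrac12\langle X,\mathcal KX\rangle\right\}.$$

We use the Stein-Haff identity (Haff (1979)):

$$E\operatorname{tr}\Omega H=E\left[(n-p-1)\operatorname{tr}S^{-1}H+2\operatorname{div}_SH\right]. \tag{2.6}$$

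Here $H$ is a smooth symmetric matrix function, and $\operatorname{div}_SH$ is the trace of the linear map $dS\mapsto dH$ on symmetric matrices. The identity holds for compactly supported $H$. It also holds if $0\le H\le cS$ for a constant $c$ and the divergence is bounded, as is seen by inserting a slowly varying cutoff function of $\log(\operatorname{tr}S+\operatorname{tr}S^{-1})$.

## 3 Reduction to Generalized Bayes Predictors

### 3.1 A necessary condition for admissibility

Let $\mathcal C$ be the closure of the set of all $(\Omega,K_1,\dots,K_m)$ that arise in the model and satisfy $\Omega_{11}=\dots=\Omega_{pp}=1$. It is compact because $0\le K_j\le\Omega$.

For a probability measure $\rho$ on $\mathcal C$, let $\Pi_\rho$ be the image of $|\det g|^{n+m}dg\,d\rho$ under

$$(g,\Omega,K_1,\dots,K_m)\mapsto(g'\Omega g,\,g'K_1g,\dots,g'K_mg),$$

where $dg$ is Haar measure on the unimodular group $\mathcal G$. Define

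$$h(x)=\int\exp\left\{-\tfrac12\operatorname{tr}\Omega S-\tfrac12\langle X,\mathcal KX\rangle\right\}d\Pi_\rho. \tag{3.1}$$

On $\mathcal C$ we have $\operatorname{tr}g'\Omega gS\ge\lambda_{\min}(S)\operatorname{tr}g'g$. Hence $h$ is finite, positive and real analytic. It satisfies

$$h(gx)=|\det g|^{-(n+m)}h(x). \tag{3.2}$$

Normalizing the measure integrated in (3.1) gives a posterior distribution, whose expectation we denote by $E_x$. All these posteriors have the same null sets, and "a.s." will refer to them.

Put $\widehat\Omega=E_x\Omega$ and $\widehat K_j=E_xK_j$. The matrix $\widehat\Omega$ is positive definite, because for a point of $\mathcal C$ the average of $u'g'\Omega gu$ over the signs of the entries of $g$ is $|gu|^2$. Thus

$$D_\rho=\widehat\Omega^{-1}\widehat{\mathcal K}X \tag{3.3}$$

is an analytic equivariant rule.

**Proposition 1.** *Every admissible equivariant rule equals $D_\rho$ almost everywhere, for some probability measure $\rho$ on $\mathcal C$.*

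The following relations hold in the model, and hence a.s. by continuity. We have $K_j=K_1$ if $\lambda_j=\lambda_1$, and always $K_j\le\max(1,\lambda_1/\lambda_j)K_1$. Wherever $\Omega$ is nonsingular,

$$K_j=\Omega^{1/2}\phi_j(\Omega^{-1/2}K_1\Omega^{-1/2})\Omega^{1/2},\qquad \phi_j(t)=\frac{t}{t+(\lambda_j/\lambda_1)(1-t)}. \tag{3.4}$$

### 3.2 Proof

**Proof of Proposition 1.** The first step is a version of the necessary condition of Stein (1955). Since the rule $0$ has finite risk, an admissible $D$ has finite risk at some $\omega_0$. The equivariant rules in $L^2(P_{\omega_0})$ form a closed subspace $\mathcal E$. Each $R(\cdot,\omega)$ is convex on $\mathcal E$, and it is lower semicontinuous by Fatou's lemma.

Fix an integer $l\ge1$. The set

$$\{\widetilde D\in\mathcal E:R(\widetilde D,\omega_0)\le R(D,\omega_0)-1/l\}$$

is weakly compact. By admissibility, it does not meet the intersection of the weakly closed sets $\{R(\widetilde D,\omega)\le R(D,\omega)+\eta\}$, taken over $\eta>0$ and over $\omega$ with $R(D,\omega)<\infty$.

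Hence finitely many of these constraints already force $R(\widetilde D,\omega_0)>R(D,\omega_0)-1/l$. The rule $D$ satisfies them strictly, so the Lagrange multiplier theorem for convex programs applies. It gives a finitely supported measure $\pi_l$, with mass at least one at $\omega_0$, such that $\int R(D,\omega)d\pi_l<\infty$ and

$$\int R(D,\omega)\,d\pi_l\le\inf_{\widetilde D\in\mathcal E}\int R(\widetilde D,\omega)\,d\pi_l+1/l. \tag{3.5}$$

Choose $\kappa>0$ with $\int\kappa(gx)dg=1$ for all $x$, for example a multiple of $\prod_i\exp\{-(\log S_{ii})^2\}$. For every nonnegative invariant function $F(x,\omega)$,

$$E_\omega F(x,\omega)=\int E_{g\omega}[\kappa(x)F(x,g\omega)]\,dg. \tag{3.6}$$

Apply (3.6) to the loss and complete the square at each $x$. The infimum in (3.5) is then seen to be attained by $D_{\rho_l}$. Here $\rho_l$ is obtained by rescaling the support points of $\pi_l$ into $\mathcal C$, multiplying their masses by $|\Omega|^{n/2}\prod|K_j|^{1/2}$, and normalizing. A second use of (3.6) shows that the excess of $D$ over the infimum is

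$$\int E_\omega\operatorname{tr}\Omega(D-D_{\rho_l})Q(D-D_{\rho_l})'\,d\pi_l.$$

Thus $D_{\rho_l}\to D$ in $L^2(P_{\omega_0})$.

Along a subsequence, $\rho_l$ converges weakly to some $\rho$. For fixed $x$, the integrals over $\mathcal G$ that enter $h$, $h\widehat\Omega$ and $h\widehat K_j$ are continuous on $\mathcal C$ by dominated convergence. Therefore $D_{\rho_l}\to D_\rho$ pointwise, and $D=D_\rho$ almost everywhere. □

## 4 A James-Stein Type Improvement in the Scales

### 4.1 Vector fields and the dominance result

Let $D$ be a smooth equivariant rule. For each $p\times m$ matrix $v$, define a vector field $V_v$ on the sample space by

$$\dot X=v,\qquad \dot S=-(Dv'+vD'). \tag{4.1}$$

The reason for this definition is the identity

$$V_vf_\omega=\langle v,\xi\rangle f_\omega,\qquad \xi=\Omega D-\mathcal KX. \tag{4.2}$$

The same matrix $\xi$ governs the first variation of the risk:

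$$R(D+\varepsilon GQ^{-1},\omega)-R(D,\omega)=2\varepsilon E_\omega\langle G,\xi\rangle+\varepsilon^2E_\omega\operatorname{tr}\Omega GQ^{-1}G'. \tag{4.3}$$

Let $\mathfrak L$ be the Lie algebra generated by the fields $V_v$. Let $\mathcal H=\{z\in\mathbb R^p:\sum z_i=0\}$, and put $g_z=\operatorname{diag}(e^{z_1},\dots,e^{z_p})$ for $z\in\mathcal H$. Fix an orthonormal basis of $\mathcal H$, and let $T_1,\dots,T_{p-1}$ be the corresponding generators of the transformations $x\mapsto g_zx$.

**Proposition 2.** *Let $p\ge4$. Suppose that, on some nonempty open set, each $T_i$ is a finite linear combination of members of $\mathfrak L$ with smooth coefficients. Then there is a rule whose risk is strictly smaller than that of $D$ wherever the latter is finite.*

### 4.2 Proof

**Proof of Proposition 2.** Let $\ell$ bound the lengths of the iterated brackets that occur in the hypothesis. Choose a nonzero smooth function $\eta$, $0\le\eta\le1$, with compact support in the open set, and put $\chi=\eta^{2\ell}$. Constants $c_1,c_2,\dots$ below do not depend on $\omega$.

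As a differential operator, an iterated bracket is a linear combination of products $V_{v_1}\cdots V_{v_j}$ with $1\le j\le\ell$. In the integral $\int\chi\,T_if_\omega\,d\nu$, integrate by parts to remove every factor except the last from $f_\omega$. By (4.2), we obtain smooth matrix functions $G_i$, not depending on $\omega$, such that

$$E_\omega\langle G_i,\xi\rangle=\int\chi\,T_if_\omega\,d\nu. \tag{4.4}$$

The entries of $G_i$ are smooth linear combinations of derivatives of $\chi$ of order at most $\ell-1$. Hence $G_i$ and its first derivatives are bounded by $c_1\eta^\ell$. Applying (2.6) to $H=G_iG_i'$ gives

$$E_\omega|G_i|_\Omega^2\le c_2E_\omega\chi. \tag{4.5}$$

Now translate these functions by the group. Put

$$G_{i,z}(x)=g_zG_i(g_{-z}x),\qquad s_\omega(z)=E_\omega\chi(g_{-z}x)=\int\chi(x)f_\omega(g_zx)\,d\nu>0.$$

Here we used that $g_z$ preserves $\nu$, since $\det g_z=1$. The function $f_\omega(g_zx)$ is the density for another parameter value. Applying (4.4) and (4.5) at that value, and using the equivariance of $D$, we get

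$$E_\omega\langle G_{i,z},\xi\rangle=\partial_is_\omega(z),\qquad E_\omega|G_{i,z}|_\Omega^2\le c_2s_\omega(z). \tag{4.6}$$

Let $w(z)=z/(1+|z|^2)$, with coordinates $w_i$ in the chosen basis, and define

$$G(x)=\sum_{i=1}^{p-1}\int_{\mathcal H}w_i(z)G_{i,z}(x)\,dz.$$

The set $\{z:g_{-z}x\in\operatorname{supp}\eta\}$ has diameter bounded uniformly in $x$, as one sees from the coordinates $\log S_{jj}$. Consequently $s_\omega$ and its first derivatives are integrable. By the Cauchy-Schwarz inequality and (4.6), we also have

$$E_\omega|G|_\Omega^2\le c_3\int\frac{s_\omega(z)}{1+|z|^2}\,dz.$$

Suppose that $R(D,\omega)<\infty$, so that $\xi$ is square integrable. Since $\dim\mathcal H=p-1$, we have $\operatorname{div}w\ge(p-3)/(1+|z|^2)$. Fubini's theorem and integration by parts give

$$E_\omega\langle G,\xi\rangle=\int w\cdot\nabla s_\omega\,dz\le-(p-3)\int\frac{s_\omega(z)}{1+|z|^2}\,dz.$$

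Hence (4.3) is at most

$$\{-2(p-3)\varepsilon+c_4\varepsilon^2\}\int\frac{s_\omega(z)}{1+|z|^2}\,dz,$$

which is negative for $0<\varepsilon<2(p-3)/c_4$. □

## 5 The Predictors That Escape the Improvement

### 5.1 A trichotomy

The next result shows that the hypothesis of Proposition 2 can fail only for degenerate priors.

**Proposition 3.** *Let $p\ge3$ and assume (2.3). For $D=D_\rho$, at least one of the following holds:*

(a) *On a neighborhood of $x_0=(0,I)$, each $T_i$ is a finite linear combination of members of $\mathfrak L$ with smooth coefficients.*

(b) *$K_1=\psi\Omega$ a.s. for a constant $\psi\in[0,1]$.*

(c) *$D$ is univariate.*

We use the following consequence of the theorem of Nagano (1966). If $\mathfrak L$ is a Lie algebra of real analytic vector fields, then the dimension of $\mathfrak L(x)=\{L(x):L\in\mathfrak L\}$ is constant along every integral curve of a member of $\mathfrak L$.

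### 5.2 Proofs

**Proof of Proposition 3.** Write $K=K_1=K_2$. Let $v_{ij}$ be the $p\times m$ matrix units, let $e_i$ be the unit vectors of $\mathbb R^p$, and put $F_{ij}=e_ie_j'+e_je_i'$ for $i\ne j$.

*Step 1: brackets and posterior covariances.* By (3.3), $E_x\xi=0$. Thus $V_vh=0$, and every member of $\mathfrak L$ annihilates $h$. At a given point, define a linear map $J$ on $p\times m$ matrices by $J(v)=V_vD$. Applying $V_v$ to the identity $hE_x\xi=0$ gives

$$\widehat\Omega J(v)=\widehat{\mathcal K}v-E_x[\xi\langle\xi,v\rangle]. \tag{5.1}$$

The bracket $[V_v,V_w]$ is the field

$$\dot X=0,\qquad\dot S=-\{J(v)w'+wJ(v)'-J(w)v'-vJ(w)'\}. \tag{5.2}$$

All longer brackets also have $\dot X=0$. Let $\mathcal V(x)$ be the span of the $S$-components of all brackets of length at least two. Let $\mathcal N(x)$ be its orthogonal complement among symmetric matrices. Then $\dim\mathfrak L(x)=pm+\dim\mathcal V(x)$. Also $\widehat\Omega\in\mathcal N(x)$, because the $S$-gradient of $\log h$ is $-\widehat\Omega/2$.

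For $A\in\mathcal N(x)$, (5.2) shows that $\langle AJ(v),w\rangle$ is symmetric in $v$ and $w$. That is, $AJ=J^*A$, where matrices act by left multiplication and $J^*$ is the adjoint of $J$. The same holds for $\widehat\Omega$. Hence

$$J\text{ commutes with }\widehat\Omega^{-1}A\qquad\text{for every }A\in\mathcal N(x). \tag{5.3}$$

*Step 2: symmetry at $x_0$.* Let $g\in\mathcal G$, and let $O$ be an $m\times m$ signed permutation matrix acting only on the first two coordinates. By (2.3), the map $(X,S)\mapsto(gXO',gSg')$ carries $D$ to $gDO'$. It therefore carries $V_v$ to $V_{gvO'}$, and $\mathcal V$ to $g\mathcal Vg'$. In particular, $\mathcal N(x_0)$ is invariant under conjugation by signed permutation matrices. It contains $\widehat\Omega(x_0)$, which is a multiple of $I$.

A space of symmetric matrices invariant under sign changes is the sum of a space of diagonal matrices and the span of some of the $F_{ij}$. By invariance under permutations, $\mathcal N(x_0)$ contains all of the $F_{ij}$ or none. Its diagonal part consists either of the multiples of $I$ or of all diagonal matrices. There are thus three cases:

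- (I) $\mathcal N(x_0)$ consists of the multiples of $I$.
- (II) $\mathcal N(x_0)$ contains every $F_{ij}$.
- (III) $\mathcal N(x_0)$ is the space of diagonal matrices.

In case (I), $\mathfrak L(x_0)$ has codimension one. Members of $\mathfrak L$ forming a basis at $x_0$ then form a basis of $\ker dh$ at all nearby points. By (3.2), $T_ih=0$. This proves (a). From now on assume (II) or (III).

*Step 3: a symmetric integral curve.* Let $v=v_{11}+v_{22}$, and let $x_t$ be the integral curve of $V_v$ through $x_0$. Its $X$-component is $tv$. The point $x_t$ is fixed by each symmetry in Step 2 that fixes $x_0$ and $v$. With suitable choices of $O$, these include all sign changes $g$ and the interchange of the first two responses.

It follows that $\widehat\Omega$ and $\widehat K$ are diagonal at $x_t$, with $\widehat\Omega_{11}=\widehat\Omega_{22}$ and $\widehat K_{11}=\widehat K_{22}$. Put $\psi_t=\widehat K_{11}/\widehat\Omega_{11}$ and $Z=K-\psi_t\Omega$. Then

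$$D(x_t)=t\psi_tv,\qquad \xi=-t(Ze_1,Ze_2,0,\dots,0). \tag{5.4}$$

By Nagano's theorem, $\dim\mathcal V(x_t)$ is constant. Brackets forming a basis at $x_0$ therefore form a basis for small $t$, so $\mathcal N(x_t)$ varies continuously. Since $\mathcal N(x_t)$ is invariant under sign changes, each $F_{ij}$ either belongs to it or is orthogonal to it. Hence whichever of (II) and (III) holds at $x_0$ also holds at $x_t$ for small $t$.

In both cases $J$ commutes with $e_1e_1'$ at $x_t$. In case (III) this is immediate from (5.3). In case (II), note that $(\widehat\Omega^{-1}F_{12})^2(\widehat\Omega^{-1}F_{13})^2$ is a positive multiple of $e_1e_1'$.

Thus the first row of $J(v_{21})$ vanishes. The $(1,2)$ entry of (5.1), with $v_{21}$ in place of $v$, now gives

$$0=E_{x_t}[\xi_{12}\xi_{21}]=t^2E_{x_t}Z_{12}^2.$$

We conclude that, for every small $t>0$,

$$K_{12}=\psi_t\Omega_{12}\quad\text{a.s.} \tag{5.5}$$

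*Step 4: case (II).* Fix a small $t>0$. By (5.3), $J$ commutes with $F_{12}$, so $J(v_{11})_{11}=J(v_{21})_{21}$. By (5.1) and (5.4), this means that $E_{x_t}Z_{11}^2=E_{x_t}Z_{21}^2$, and the latter is zero. Since $\Pi_\rho$ is invariant under permutations, every entry of $Z$ vanishes a.s. This is (b).

*Step 5: case (III).* Suppose first that $\psi_t=\psi$ for all small $t>0$. Then $x_t=(tv,\,I-\psi t^2vv')$. Since $h$ is constant on this curve,

$$E_{x_0}\exp\{-t^2(Z_{11}+Z_{22})/2\}=1.$$

By continuity $\psi_0=\psi$, so $E_{x_0}(Z_{11}+Z_{22})=0$. Equality in Jensen's inequality gives $Z_{11}+Z_{22}=0$ a.s. The same holds for every pair of indices, and $p\ge3$, so all $Z_{ii}$ vanish. Together with (5.5), this gives (b).

Otherwise (5.5) holds for two different values of $\psi_t$, so $\Omega_{12}=K_{12}=0$ a.s. By permutation invariance, $\Omega$ and $K$ are diagonal a.s. The diagonal entries of $\Omega$ are positive, so (3.4) shows that every $K_j$ is diagonal. Hence $D$ is a function of $(X,S_d)$.

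The fields (4.1) therefore induce analytic fields on the space of pairs $(X,S_d)$, namely

$$\overline V_{jb}=\frac{\partial}{\partial X_{jb}}-2D_{jb}\frac{\partial}{\partial S_{jj}}.$$

In case (III), all matrices in $\mathcal V(x_0)$ have zero diagonal. So the Lie algebra of the induced fields has dimension $pm$ at $(0,I)$, and by rescaling at every $(0,S_d)$. The integral curves of constant linear combinations of the $\overline V_{jb}$, started at these points, fill a neighborhood of $(0,I)$. By Nagano's theorem, the dimension is $pm$ throughout that neighborhood. All brackets therefore vanish there.

The $(i,i)$ entry of (5.2) now gives $\overline V_{jb}D_{ia}=0$ for $j\ne i$ and all $a,b$. By equivariance, $D_{ia}$ is also annihilated by

$$\sum_bX_{jb}\frac{\partial}{\partial X_{jb}}+2S_{jj}\frac{\partial}{\partial S_{jj}}.$$

Near $(0,I)$, these $m+1$ fields span all directions in the variables $(X_{j1},\dots,X_{jm},S_{jj})$. The corresponding partial derivatives of $D_{ia}$ thus vanish near $(0,I)$, and everywhere by analyticity. This proves (c). □

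**Proof of Theorem 1.** By Proposition 1, we may take $D=D_\rho$. Its risk is finite somewhere, so Proposition 2 excludes alternative (a) of Proposition 3.

Under (b), the first column of $D$ is $\psi X_1$. If $\psi=0$, then every $K_j$ vanishes a.s. and $D=0$, which is univariate. For equal replications, (b) gives $D=\psi X$, which is also univariate. This proves the first assertion and (2).

For (1), we first note that $D=0$ is inadmissible, by the argument of James and Stein (1961). In (4.3), let $G$ have first column $X_1/(X_1'S^{-1}X_1)$ and zeros elsewhere. The ratio $X_1'\Omega X_1/X_1'S^{-1}X_1$ is $\chi^2_{n-p+1}$ and is independent of $X_1$. Integration by parts in $X_1$ shows that (4.3) equals

$$(n-p+1)E[(X_1'\Omega X_1)^{-1}]\left\{-2(p-2)\varepsilon+(n-p+3)(Q^{-1})_{11}\varepsilon^2\right\},$$

which is negative for small $\varepsilon>0$.

Next, if the first column of $D$ is $\psi X_1$ with $\psi>0$, then the risk tends to infinity along $\Sigma=I$, $\Sigma_A=tI$, $t\to\infty$.

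It remains to show that a univariate $D_\rho$ with bounded risk is zero. Put $u=p^{-1/2}(1,\dots,1)'$, $\Sigma=I-(1-\varepsilon)uu'$ and $\Sigma_A=I$. Then

$$R(D,\omega)\ge\lambda_{\min}(Q)\,\varepsilon^{-1}E|u'D-\varepsilon u'\mathcal KX|^2.$$

As $\varepsilon\to0$, the $K_j$ stay bounded and $(X,S_d)$ converges in law. In the limit, $X$ is nonsingular normal and is independent of the positive diagonal matrix $S_d$. Bounded risk and Fatou's lemma imply that $u'D=0$ almost surely under the limit law.

By continuity, there is then a value of $S_d$ such that $u'D(X,S_d)=0$ for all $X$. Equivariance under sign changes gives $D(X,S_d)=0$ for all $X$. By (3.3), $E_x[X_j'K_jX_j]=0$ for all $X$ and $j$. Hence all $K_j$ vanish a.s., and $D=0$. □

## 6 An Admissible Predictor for at Most Three Responses

### 6.1 Admissibility and dominance properties

In this section the replications are equal and $n\ge3p$. We drop the factor $r^{-1}$ from the risk, write $K$ for the common value of the $K_j$, and put

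$$a=n-2p,\qquad b=m+p,\qquad M=(W+S+C)^{-1}.$$

The rule (2.4) is equivariant by inspection. Since

$$D^*D^{*\prime}=CMWMC\le CMC\le C\le(b/a)S,$$

its loss $L=|D^*-\Sigma KX|^2_\Omega$ satisfies

$$L\le2(b/a)\operatorname{tr}\Omega S+2\operatorname{tr}KW. \tag{6.1}$$

The two traces are $\chi^2_{pn}$ and $\chi^2_{pm}$. Thus all moments of $L$ are bounded in $\omega$, and $D^*$ is inadmissible for $p\ge4$ and $m\ge2$ by Theorem 1. The next two propositions complete the proof of Theorem 2.

**Proposition 4.** *The rule $D^*$ is admissible for $p\le3$. For $p=1$ it is proper Bayes.*

**Proposition 5.** *Under (2.5), $R(D^*,\omega)<R(0,\omega)$ for all $\omega$.*

For $p=1$, (2.4) has the simple form studied by Maruyama and Strawderman (2005, 2021). The proof of Proposition 4 uses the method of Blyth (1951). A direct application would have to cut off a flat prior in $p$ directions, and would reach only $p=2$. We gain one dimension by showing that the prior can be made proper in the direction of the overall scale without changing the rule.

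### 6.2 Proofs

**Proof of Proposition 4.** Write $\Omega=A+K+\Gamma$, where $A$ and $K$ are positive definite and $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_p)>0$. Every such triple gives a parameter value of the model, since $0<K<\Omega$. Consider the prior

$$d\pi=|\Omega|^{-n/2}|A|^{(a-p-1)/2}|K|^{-1/2}\prod_i\gamma_i^{p/2-1}\,dA\,dK\,d\gamma.$$

Under the posterior, $A$, $K$ and the $\gamma_i$ are independent, with

$$A\sim\mathcal W_p(S^{-1},a),\qquad K\sim\mathcal W_p((S+W)^{-1},b),\qquad\gamma_i\sim\chi^2_p/S_{ii}.$$

Hence $\widehat K=b(S+W)^{-1}$ and $\widehat\Omega=bC^{-1}+\widehat K$, and the Bayes rule $\widehat\Omega^{-1}\widehat KX$ is $D^*$. The marginal density is proportional to

$$h=|S|^{-a/2}|S+W|^{-b/2}|S_d|^{-p/2}.$$

By (4.2), $V_vh=0$ for the fields attached to $D^*$.

Put $\tau=a\log|A|+b\log|K|+p\log|\Gamma|$ and $d\pi'=e^{-\tau^2}d\pi$. The posterior law of $\tau-2\log h$ under $\pi$ does not depend on $x$. The marginal density under $\pi'$ is therefore a smooth function of $h$, and every $V_v$ annihilates it. By (4.2),

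$$\int\xi f_\omega(x)\,d\pi'=0\qquad\text{for all }x. \tag{6.2}$$

Now set $A=\Gamma^{1/2}A_0\Gamma^{1/2}$ and $K=\Gamma^{1/2}K_0\Gamma^{1/2}$. Then $d\pi=d\pi_0\prod d\gamma_i/\gamma_i$, where

$$d\pi_0=|I+A_0+K_0|^{-n/2}|A_0|^{(a-p-1)/2}|K_0|^{-1/2}\,dA_0\,dK_0.$$

This is a matrix inverted Dirichlet measure with degrees of freedom $a,p,p$. Each exceeds $p-1$, so $\pi_0$ is finite, and it also integrates a small positive power of $|I+A_0+K_0|$.

Let $z$ be the orthogonal projection of $(\log\gamma_i)_i$ on $\mathcal H$. Since

$$\tau=(n+m)\sum_i\log\gamma_i+a\log|A_0|+b\log|K_0|,$$

we have $d\pi'=dz\,d\pi_1$, where $d\pi_1\propto e^{-\tau^2}d\tau\,d\pi_0$ is finite. For $p=1$, $\pi'$ itself is finite, and (6.2) shows that $D^*$ is its unique Bayes rule.

Let $p=2$ or $3$. Let $\widehat z$ be the projection of $(-\log S_{ii})_i$ on $\mathcal H$, and put $y=z-\widehat z$. By equivariance, the sampling law of $(L,y)$ depends only on $(A_0,K_0)$. The variable $\gamma_iS_{ii}$ is $\chi^2_n$ times $\{(I+A_0+K_0)^{-1}\}_{ii}$, and this factor lies between $|I+A_0+K_0|^{-1}$ and $1$. Together with (6.1), this gives

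$$\int E[L(1+|y|)^j]\,d\pi_1<\infty\qquad\text{for every }j. \tag{6.3}$$

For $0<\varepsilon<1$, put $t=\varepsilon^{-1/\varepsilon}$ and

$$u(z)=\min\left\{(1+|z|)^{-\varepsilon},\ t^{4-\varepsilon}(1+|z|)^{-4}\right\}.$$

This function is integrable, tends to $1$ as $\varepsilon\to0$, and satisfies $u(z')\le(1+|z-z'|)^4u(z)$. Since $\dim\mathcal H\le2$,

$$\int\frac{|\nabla u|^2}{u}\,dz\le c_5\left\{\varepsilon^2\int_1^\infty s^{-1-\varepsilon}ds+t^{4-\varepsilon}\int_t^\infty s^{-5}ds\right\}\le c_6\varepsilon.$$

Writing a difference as an integral of the gradient, we obtain

$$\int\frac{\{u(z-y)-u(z)\}^2}{u(z)}\,dz\le c_6\varepsilon(1+|y|)^6. \tag{6.4}$$

Suppose that $D^*+G$ is at least as good as $D^*$. Then $E_\omega|G|^2_\Omega$ is bounded in $\omega$, and $E_\omega|G|_\Omega^2\le-2E_\omega\langle G,\xi\rangle$. By (6.2),

$$\int E_\omega[u(\widehat z)\langle G,\xi\rangle]\,d\pi'=0.$$

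This integral converges absolutely by (6.3), because $|\langle G,\xi\rangle|\le|G|_\Omega L^{1/2}$ and $u(\widehat z)\le(1+|y|)^4u(z)$.

Put $I_\varepsilon=\int u(z)E_\omega|G|^2_\Omega\,d\pi'$, which is finite. Then

$$I_\varepsilon\le2\int E_\omega\left[\{u(\widehat z)-u(z)\}\langle G,\xi\rangle\right]d\pi'\le2I_\varepsilon^{1/2}\left(\int E_\omega\left[L\,\frac{\{u(z-y)-u(z)\}^2}{u(z)}\right]d\pi'\right)^{1/2}.$$

By (6.3) and (6.4), $I_\varepsilon=O(\varepsilon)$. Fatou's lemma gives $\int E_\omega|G|_\Omega^2d\pi'=0$, so $G=0$ almost everywhere. □

**Proof of Proposition 5.** Integration by parts in $X$ gives

$$R(D^*,\omega)-R(0,\omega)=E\left[\operatorname{tr}\Omega D^*D^{*\prime}-2\operatorname{div}_XD^*\right].$$

Differentiating $D^*=CMX$ and using $W\le M^{-1}$, we find

$$\operatorname{div}_XD^*=(m-\operatorname{tr}MW)\operatorname{tr}CM-\operatorname{tr}CMWM\ge(m-p-1)\operatorname{tr}CM. \tag{6.5}$$

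We bound the other term by applying (2.6) to $H=CMC$. Since $C\le(b/a)S$, we have $\operatorname{tr}S^{-1}H\le(b/a)\operatorname{tr}CM$.

The map $S\mapsto C$ is increasing in the matrix order and homogeneous of degree one. Hence $-S\le dS\le S$ implies $-C\le dC\le C$ and $-M\le dM\le M$. In such a direction, each of the three terms of

$$S^{-1/2}(dH)S^{-1/2}=S^{-1/2}\{(dC)MC+CM(dC)+C(dM)C\}S^{-1/2}$$

has trace norm at most $(b/a)\operatorname{tr}CM$. To check this, write $dC=C^{1/2}U_1C^{1/2}$ and $dM=M^{1/2}U_2M^{1/2}$ with contractions $U_1,U_2$, and use $\|S^{-1/2}C^{1/2}\|^2\le b/a$.

Let $S^{-1/2}(dS)S^{-1/2}$ run through an orthonormal basis of the symmetric matrices. We obtain $2|\operatorname{div}_SH|\le3p(p+1)(b/a)\operatorname{tr}CM$. Together with (6.5), this shows that the risk difference is at most

$$\left[\frac ba\{n+(3p-1)(p+1)\}-2(m-p-1)\right]E\operatorname{tr}CM,$$

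which is negative under (2.5). □

## 7 Extensions and Remarks

**Remark 1.** The conclusion of Theorem 1(2) cannot be strengthened to linearity. Apply the case $p=1$ of (2.4) to each response separately. By Proposition 4, the resulting nonlinear rule is the unique Bayes rule for a proper product prior on diagonal $\Sigma$ and $\Sigma_A$, and its Bayes risk is finite. It is therefore equivariant and admissible for every $p$.

**Remark 2.** Admissible minimax predictors exist in every dimension. The minimax rules form a nonempty closed convex subset of $L^2(P_{\omega_0})$ for $\omega_0=(I,I)$, and $R(\cdot,\omega_0)$ has a unique minimizer on this set. By uniqueness, the minimizer is admissible and is orthogonally equivariant up to null sets. It thus treats the responses symmetrically. Under the assumptions of Theorem 1, it must depend on their units.

**Remark 3.** For equal replications and $m\ge p$, the results apply to the ratio problem of Kubokawa and Srivastava (1999). If a rule $D$ dominates $\widehat\Delta(S,W)X$, then by convexity so does the average of $D(XO,S)O'$ over orthogonal $O$, and this average again has the form $\widetilde\Delta(S,W)X$. Hence, for $p\ge4$, an admissible estimator of $\Delta$ that commutes with rescaling and relabeling is diagonal, with $i$-th entry a function of $W_{ii}/S_{ii}$ alone.

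**Remark 4.** Proposition 2 also holds in the fixed effects model. There $X$ has an arbitrary mean $\mu$ and independent columns with covariance $\Sigma$. The proof is unchanged if $f_\omega$ is the density in that model and $\xi=\Omega(D-X+\mu)$. The improvement is therefore valid conditionally on the random effects, whatever their distribution. Propositions 1 and 3 use the normal mixed model, and we do not claim Theorem 1 for fixed effects.

**Remark 5.** The proof of Theorem 1 uses only the canonical form (2.2) with $Q>0$. It therefore allows any positive weights on the areas. It also allows unit-level covariates $b_{ij}$, when all the means $\beta b_{ij}+\alpha_i$ are predicted.

Three questions are left open. We do not know whether Theorem 1(1) holds without the condition (2.3), or without equivariance under relabeling. Also, Proposition 2 proves a strict improvement but gives no useful bound on its size.
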